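# Exact Escape Rates of the Vertex-Repelling Random Walk with Weights $\exp(\lambda n^\kappa)$, $0<\kappa<1/3$

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Han, Tajrobehkar and Tang motivate occupation-time-adapted perturbations of gradient descent by the fast exploration of the vertex-repelling random walk on $\mathbb Z$. They prove that this walk does not localize, and they quote the conjecture that it is recurrent with mean square displacement $t^{4/3}$. We determine its exploration rate for the weights $w(n)=\exp(\lambda n^\kappa)$ with $\lambda>0$ and $0<\kappa<1/3$. The walk is recurrent, and it needs order $N^{(2+\kappa)/(1+\kappa)}$ steps to reach distance $N$, with an explicit limit law. Its mean square maximal displacement is asymptotic to a multiple of $t^{2(1+\kappa)/(2+\kappa)}$. For these weights the walk is therefore super-diffusive, but polynomially slower than the quoted rate. The proof establishes a Ray–Knight theorem, although the occupation profile is not a Markov chain.

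## 1. Introduction

The vertex-repelling random walk starts at $Z_0=0$ and prefers the neighbor that it has visited less often. With $L_t(x)=\#\{s\le t:Z_s=x\}$ and an increasing weight function $w$, it steps from $Z_t=x$ to $x+1$ with probability
$$p_t=\frac{w(L_t(x-1))}{w(L_t(x-1))+w(L_t(x+1))},\tag{1}$$
and to $x-1$ otherwise.

Guo et al. (2020) take this walk as the model for their mechanism for escaping saddle points. Their Theorem 3.1 states that, for unbounded increasing $w$, it is almost surely not confined to a finite set. That theorem gives no rate. For the rate they quote, without restricting $w$, the prediction $\mathbb EZ_t^2\sim t^{4/3}$, which corresponds to reaching distance $N$ in $N^{3/2}$ steps. We ask how far their theorem can be improved in this direction.

**Edge repulsion:** When the weights count edge crossings, the occupation profile at a hitting time is a Markov chain in space. Tóth (1994, 1995, 1996) used this to treat stretched exponential, exponential and polynomial weights. Recent work obtains functional limit theorems from the same structure (Kosygina et al., 2026; Yu, 2026).

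**Vertex repulsion:** The $t^{4/3}$ prediction was originally made for exponential weights (Amit et al., 1983; Peliti and Pietronero, 1987). Tóth and Vető (2011) solved a continuous-time version, and they point out that the Markov property fails for (1). Erschler et al. (2012) place this walk on the boundary of the family for which they construct stationary measures. We know of no published determination of the exploration exponent of (1) for a stretched exponential weight.

**Our idea.** We weight each crossing of an edge by the current resistance of that edge. The weighted counts at neighboring edges differ by an explicit term plus a martingale in *time*. A Ray–Knight theorem needs a martingale in *space*.

To pass from one to the other, we show that at occupation level $h$ the randomness at a site affects only about $h^\kappa$ neighboring sites. Within this range we use the fact that products of martingales from different sites are again martingales. The relative errors are of order $h^{-(1-\kappa)/2}$, while the drift that determines the limit has relative size $h^{-\kappa}$. This is where $\kappa<1/3$ comes from.

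**Our results.** For $w(n)=\exp(\lambda n^\kappa)$ with $\lambda>0$ and $0<\kappa<1/3$, we improve non-localization to recurrence and identify the limiting occupation profile (Theorem 3.1). We then prove matching lower and upper bounds on the escape time (Theorem 3.2). The exponent is the one that Tóth (1994) found for edge repulsion, which is the closest earlier result.

We do not settle $\kappa\ge1/3$, and in particular not the exponential case. The results concern the walk (1), not the iteration complexity of the optimization algorithms.

**Notations:** We write $\tau_x$ for the hitting time of $x$, and $T_N=\tau_{-N}\wedge\tau_N$. The constants $c,C$ may change between lines. A quantity is *negligible* in $h$ if it is $O(h^{-r})$ for every $r$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We take union bounds over polynomially many such events without comment.

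Section 2 recalls existing results, Section 3 states ours, Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

## 2. Background and Existing Results

### 2.1 Results for Edge Repulsion

Suppose that an edge crossed $n$ times is chosen with weight $\exp(-\lambda n^\kappa)$, where $0<\kappa<1$. Tóth (1994) proved a Ray–Knight theorem for this walk and identified its spatial scale as $t^{(1+\kappa)/(2+\kappa)}$. We follow his strategy of reading escape times from occupation profiles, but we do not use his theorem.

Several other ingredients have precedents. Resistance martingales appear in Davis (1990) and Amir et al. (2020), and martingales attached to single sites in Tarrès (2004). Tracking disagreements between coupled systems is familiar from van den Berg and Maes (1994). Our boundary rule is a rotor (Holroyd and Propp, 2010). Appendix E uses Kurtz's perturbed test functions (Ethier and Kurtz, 1986).

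### 2.2 Results on Martingales and Brownian Motion

*Azuma's inequality.* If a martingale $W$ starts at $0$ and has predictable increment bounds $c_t$ with $\sum c_t^2\le v$, then $\mathbb P(\sup|W|\ge r)\le2e^{-r^2/(2v)}$.

*Tightness.* Uniformly bounded adapted processes $Y_N$ are tight if $\mathbb E|Y_N(\sigma')-Y_N(\sigma)|^2\le Cr+o(1)$ uniformly over stopping times $\sigma\le\sigma'\le\sigma+r$ (Aldous, 1978). Processes $X_N$ in a compact metric space are tight if $f(X_N)$ is tight for a dense set of continuous $f$ (Ethier and Kurtz, 1986, Theorem 3.9.1).

*Reflected Brownian motion.* Let $B$ be a standard Brownian motion. Then $|B|$ is, in law, the only process $X\ge0$ started at $0$ for which
$$f(X_s)-\tfrac12\int_0^sf''(X_r)\,dr\tag{2}$$
is a martingale whenever $f$ is smooth, constant near $\infty$, and $f'(0)=0$.

Put $\zeta=\inf\{s\ge1:B_s=0\}$. For an independent copy $B'$,
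$$\mathbb P(\zeta<1+v)=\mathbb P(|B_1|<|B'_v|)=\tfrac2\pi\arctan\sqrt v.\tag{3}$$

## 3. Main Results

From now on $w(n)=\exp(\lambda n^\kappa)$. Set
$$\nu=\frac{1+\kappa}{2+\kappa},\qquad c_0=\left(\frac{(1+\kappa)^2}{4\lambda\kappa}\right)^{1/(1+\kappa)}.$$

### 3.1 Recurrence and Occupation Profile

**Theorem 3.1.** *Let $\lambda>0$ and $0<\kappa<1/3$. The walk (1) almost surely visits every site infinitely often. As $N\to\infty$,*
$$\Big(N^{-1/(1+\kappa)}L_{\tau_{-N}}(-N+\lfloor Ns\rfloor)\Big)_{s\ge0}\Longrightarrow\Big(c_0|B_{s\wedge\zeta}|^{2/(1+\kappa)}\Big)_{s\ge0}$$
*in the uniform topology, jointly with $N^{-1}\max_{t\le\tau_{-N}}Z_t\Rightarrow\zeta-1$.*

Appendices A–D prepare the proof, and Appendix E completes it.

### 3.2 Escape Rates

Let $\Theta$ have the law of $c_0\int_0^\zeta|B_s|^{2/(1+\kappa)}ds$ conditioned on $\zeta<2$. It is almost surely positive and finite.

**Theorem 3.2.** *Let $\lambda>0$ and $0<\kappa<1/3$.*

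1. *$N^{-1/\nu}T_N\Rightarrow\Theta$.*
2. *There is a negligible sequence $e_t$ such that $\mathbb P(\max_{s\le t}|Z_s|\ge rt^\nu)\le Ce^{-cr}+e_t$ for all $r>0$.*
3. *We have $0<\mathbb E\Theta^{-2\nu}<\infty$, and*
$$\mathbb E\max_{s\le t}Z_s^2\sim\mathbb E[\Theta^{-2\nu}]\,t^{2\nu},\qquad\frac1t\sum_{s\le t}\mathbb EZ_s^2\asymp t^{2\nu}.$$

The proof is in Appendix F. Since $1/\nu>7/4$, part 2 gives $T_N\ge N^{7/4}$ w.o.p. for each of these weights.

## 4. Examples

**Example 1.** For $w(n)=\exp(\lambda n^{1/5})$, crossing a flat region of radius $N$ takes order $N^{11/6}$ steps. Simple random walk takes order $N^2$, and the quoted prediction is $N^{3/2}$. Increasing $\lambda$ only multiplies the limit by $\lambda^{-5/6}$.

**Example 2.** For any $q\in(1,8/7)$, the choice $\kappa=2(q-1)/(2-q)$ gives $\mathbb E\max_{s\le t}Z_s^2\sim ct^q$. So the hypotheses of the non-localization theorem allow a continuum of super-diffusive exponents.

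## 5. Conclusion

For stretched exponential weights with $\kappa<1/3$, non-localization improves to recurrence and to exploration at the exact scale $t^{(1+\kappa)/(2+\kappa)}$. We expect the same formula for $1/3\le\kappa\le1$. Reaching that range by this method would require cancellations among error terms that we bound in absolute value.

## A. Local estimates

For real $\ell\ge0$, write $w(\ell)=e^{V(\ell)}$ with $V(\ell)=\lambda\ell^\kappa$, and let $\beta(\ell)=V'(\ell)$. Put
$$\theta_0=\tfrac{1-\kappa}2,\qquad\delta=\theta_0-\kappa>0,\qquad\varepsilon=\delta/100,\qquad\gamma=\theta_0+\kappa+\varepsilon\in(\tfrac12,\tfrac23).$$
At scale $h$ we abbreviate
$$\beta=\beta(h),\quad\Lambda=h^{2\varepsilon},\quad G=\Lambda\beta^{-1/2},\quad\rho=\Lambda\beta^{1/2},\quad R=\lceil h^{\kappa+10\varepsilon}\rceil.$$
Then $R=o(h^{1/3})$, and for large $h$,
$$R\rho\Lambda^2\le h^{-\delta/2}.\tag{4}$$

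The $k$-th departure from $x$ is the *cell* $(x,k)$, in *column* $x$ and at *level* $k$. Let $D(x,k)$ be the number of right steps minus the number of left steps among the first $k$ departures from $x$.

**Definition A.1.** A *boxed walk* on $[a,b]$ with *slack* $d\ge0$ starts in $[a,b]$, is reflected at $a-1$ and $b+1$, and obeys these rules.

- Departures from $a$ alternate right, left, right, and so on.
- For $a<x<b$, the cell $(x,k)$ goes right exactly when $\xi(x,k)\le p_t$. The $\xi(x,k)$ are independent and uniform on $[0,1]$.
- Departures from $b$ follow any function of the past path that keeps $|D(b,k)|\le d+k^\gamma$.

Every site is visited infinitely often. Indeed, under (1) the probability of stepping to a neighbor with bounded occupation stays bounded below, and the boundary rules use both directions infinitely often. All estimates below are uniform over boxed walks.

The *trace* on an interval is the sequence of steps along its edges. It is determined by $Z_0$ and the directions of the cells at its inner sites.

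A site is *$h$-interior* if $a+ch^{1/3}\le x\le b-d-ch^{1/3}$, for an arbitrary fixed $c>0$. Since $c$ is arbitrary, we may move such a site by $o(h^{1/3})$ or multiply $h$ by a constant.

Crossings of an edge alternate in direction. So if at some time $x$ and $x+1$ have had $k$ and $k'$ departures, then
$$|k'-k-D(x,k)-D(x+1,k')|\le2.\tag{5}$$

**Lemma A.2.** *Let $x_0\le b-d$. W.o.p. in $K$, for all $x\in[a,b]$ and all $k$,*
$$|D(x,k)|\le K+|x-x_0|+k^\gamma.$$

*Proof.* Put $K_x=K+|x-x_0|$ and consider the first violation in time. It occurs at some $x\in(a,b)$ and some level $k_2>K_x$. We treat an upward violation; the other case is symmetric.

Let $z(k)=K_x+k^\gamma-D(x,k)$. Suppose that, before the violation, the walk is at $x$ after $k\ge K_x$ departures, and the neighbors have occupations $k_\pm$. The function $k^\gamma$ is increasing and $\frac23$-Lipschitz on $[1,\infty)$. Hence (5) and the bounds at $x\pm1$ give
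$$k_+\ge k-z(k)-3,\qquad k_-\le k+3(z(k)+3).$$
If $z(k)\le c_1k^{\gamma-\kappa}$ with $c_1$ small, the drift of this step is therefore at most
$$C\beta(k)(z(k)+3)\le\tfrac12\big((k+1)^\gamma-k^\gamma\big).$$

Let $k_1<k_2$ be the last level with $z(k_1)>c_1k_1^{\gamma-\kappa}$. It exists and is at least $\lfloor K_x\rfloor$, because $|D(x,k)|\le k$. Between $k_1$ and $k_2$, the martingale part of $D(x,\cdot)$ increases by at least
$$c_1k_1^{\gamma-\kappa}+\tfrac12(k_2^\gamma-k_1^\gamma)-1.$$
Apply Azuma's inequality, separately for $k_2\le2k_1$ and $k_2>2k_1$. This increase has probability at most $2\exp(-ck_2^{2\gamma-1-\kappa})=2\exp(-ck_2^{2\varepsilon})$. Sum over $x$, $k_2>K_x$ and $k_1<k_2$. ∎

On this event, (5) gives at all times
$$|L_t(x+1)-L_t(x)|\le C\big(K+|x-x_0|+(L_t(x)\wedge L_t(x+1))^\gamma\big).\tag{6}$$

**Lemma A.3.** *Let $x$ be $k$-interior. W.o.p. in $k$, at the $k$-th visit to $x$ we have $|L(x\pm1)-k|\le Ck^{\theta_0+\varepsilon}$.*

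*Proof.* Let $P(\theta)$ be this statement with exponent $\theta$. By (6), $P(\gamma)$ holds. We show that for $\theta\in(\theta_0+\varepsilon,\gamma]$, $P(\theta)$ implies $P(\max\{\theta-\varepsilon,\theta_0+\varepsilon\})$. Finitely many repetitions then prove the lemma.

Consider sites $y$ within $k^{\kappa+\varepsilon}$ of $x$ and levels $j\in[\sqrt k,k]$. By $P(\theta)$ and Azuma's inequality, changing $j$ by $O(j^\theta)$ changes $D(y,j)$ w.o.p. by $O(E)$, where
$$E=k^{\theta/2+\varepsilon}+k^{2\theta-2\theta_0}.$$
Put $\tilde D(y,j)=(-1)^yD(y,j)$. By (5), it suffices to bound the discrete gradient $\nabla\tilde D(\cdot,k)$ on the two edges at $x$, up to $O(E)$.

The drift of a step from $y$ is $\tanh\frac12[V(L(y-1))-V(L(y+1))]$. Expanding it and using (5) gives
$$\tilde D(y,j+1)=\tilde D(y,j)+\tfrac12\beta(j)\Delta\tilde D(y,j)+\omega(y,j)+O(\beta(j)E).$$
Here $\Delta$ is the discrete Laplacian, and $\omega(y,j)$ is, up to sign, the centered direction of the cell $(y,j+1)$.

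Let $q_j$ be the lazy random walk kernel that propagates this equation from level $j$ to level $k$. Its variance is $s_j=\sum_{j\le i<k}\beta(i)$. It is symmetric and unimodal, and its Fourier transform at $r\in[-\pi,\pi]$ is at most $e^{-cs_jr^2}$. Thus
$$\|\nabla q_j\|_1\le C(1+s_j)^{-1/2},\qquad\|\nabla q_j\|_2^2\le C(1+s_j)^{-3/2}.$$
Its mass beyond distance $k^{\kappa+\varepsilon}/2$ is negligible. Since $|\tilde D|\le k$, sites outside our window can be ignored.

Apply Duhamel's formula from a level $k_0\ge\sqrt k$. The noise term is a martingale when the cells are summed in the order in which the walk uses them. Its squared coefficients sum to at most $C/\beta(k)$, because $s_j\ge\beta(k)(k-j)$. So w.o.p.
$$|\nabla\tilde D(\cdot,k)|\le C\frac{\max_y|D(y,k_0)|}{\sqrt{1+s_{k_0}}}+k^{\theta_0+\varepsilon}+CE\sqrt{1+s_{k_0}}.$$

Put $\sigma=2(\gamma-\theta+2\varepsilon)$, and use Lemma A.2 with $K=k^{1/3}$.

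- If $\sigma<\kappa$, choose $k_0$ with $s_{k_0}\asymp k^\sigma$. The first term is $O(k^{\theta-2\varepsilon})$.
- Otherwise take $k_0=\lceil\sqrt k\rceil$. The first term is $O(k^{1/3})=O(k^{\theta_0})$.

In both cases $s_{k_0}\le Ck^{\min(\sigma,\kappa)}$. The last term is then $O(k^{\theta-\delta/2+\varepsilon}+k^{\theta-\delta+3\varepsilon})$, which is small enough. ∎

Consequently, at scale $h$, w.o.p. the occupations of neighboring interior sites differ by at most $G$ whenever either is of order $h$.

## B. Range of influence

From now on $\tau$ is the time of the $m$-th visit to $a$, for an arbitrary fixed $m\ge1$.

**Lemma B.1.** *Let $h\le h'\le h^2$. Let $x<z$ be $h'$-interior with $R(h')\le z-x\le h^{10}$. Obtain $Z'$ by resampling the uniforms of any fixed set of cells $(z,k)$ with $k\ge h/2$. W.o.p. the following holds. If $L_\tau(x)\le4h'$ for either walk, then the two walks have the same trace on $[a-1,x+2]$ up to their times $\tau$.*

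*Proof.* A *disagreement* is a cell whose direction differs in the two walks. Let $t_y$ be the first time at which $Z$ uses a disagreement in column $y$, and let $k_y$ be its level. Both are infinite if there is none. We have $t_a=\infty$ and $k_z\ge h/2$.

If $a<y<z$ and $t_y<\infty$, then $\min(t_{y-1},t_{y+1})<t_y$. Otherwise the traces on $[y-2,y+2]$ would agree up to that cell, and both walks would use the same probability and the same uniform there. A chain of decreasing times cannot run to the left, because $t_a=\infty$. Hence
$$t_{y+1}<t_y\quad\text{whenever }a<y<z\text{ and }t_y<\infty.\tag{7}$$

At scale $k$, put $q=\lceil\Lambda\rceil$ and $\mu=\lfloor\beta^{-1}\Lambda^{-3}\rfloor$. Note that $qG=o(\mu)$. We claim that w.o.p., for interior $y\le z$,
$$k_y=k\quad\Longrightarrow\quad k_{y-2q}\ge k+\mu.\tag{8}$$

Suppose this fails, and put $y'=y-2q$. Let $n_j$ count the disagreements that $Z$ uses in column $j\in[y',y]$ up to time $t_{y'}$. By (7) and Lemma A.3, they all lie in the slab of levels $[k-\mu,k+2\mu]$. Moreover $1\le n_j\le4\mu$ and $n_{y'}=1$.

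When the walk is at $j$, $L(j+1)$ is the level of the $i$-th left departure from $j+1$. Here $i$ is the number of earlier right departures from $j$, plus $\mathbf 1\{Z_0>j\}$. W.o.p., any $q$ consecutive cells of $Z'$ at levels of order $k$ contain both directions. So at corresponding cells in column $j\in(y',y)$, the two values of $L(j+1)$ differ by at most $C\Lambda(n_j+n_{j+1})$. The same argument applies to $L(j-1)$. The two step probabilities therefore satisfy
$$|p-p'|\le C\beta\Lambda(n_{j-1}+n_j+n_{j+1}).$$

A disagreement requires $|\xi-p|\le|p-p'|$. Given the past of $Z$, each cell satisfies $|\xi-p|\le r$ with probability at most $2r$. Binomial tail bounds for dyadic $r$ show that w.o.p., for every $r$, each column of the slab has at most $C(\mu r+\Lambda)$ such cells. Thus
$$n_j\le C\Lambda+C\Lambda^{-2}(n_{j-1}+n_j+n_{j+1}).$$
Iterating gives $n_j\le C\Lambda+4\mu2^{-(y-j)}$. In particular $n_j\le C\Lambda$ for $j\le y-q$.

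Each of the $q-1$ columns strictly between $y'$ and $y-q$ must then contain a cell of the slab with $|\xi-p|\le C\beta\Lambda^2$. The total number of such cells is dominated by a binomial variable of mean $Cq\mu\beta\Lambda^2=O(1)$. W.o.p. it is less than $q-1$. This proves (8).

By (8), the level $k_y$ doubles from $k$ to $2k$ within $O(k^{\kappa+8\varepsilon})$ sites. It therefore exceeds $8h'$ within $R(h')/2$ sites of $z$. After that it stays above $7h'$ all the way to $x+1$. Indeed, by (7) and Lemma A.3, $k_y\wedge8h'$ loses $O(G)$ per site, and (8) applies again whenever $k_y\le8h'$.

If $L_\tau(x)\le4h'$, then $L_\tau(x+1)<k_{x+1}$. By (7), no disagreement in a column up to $x+1$ has been used, so the traces agree. Exchanging $Z$ and $Z'$ completes the proof. ∎

By resampling one column at a time, the lemma extends to any set of columns $z$ that satisfy its conditions.

## C. From martingales in time to martingales in space

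Give the edge $\{x,x+1\}$ the resistance $r_t(x)=w(L_t(x))w(L_t(x+1))$. Let $\Phi^+_t(x)$ and $\Phi^-_t(x)$ be the sums of $r_s(x)$ over its right and left crossings that start at times $s<t$. For $a<x<b$, the process
$$M_t(x)=\Phi^+_t(x)-\Phi^-_t(x-1)$$
is a martingale: at a departure from $x$, its increment is $(r_t(x-1)+r_t(x))(\mathbf 1\{\text{right}\}-p_t)$.

Write $\Phi_x=\Phi^+_\tau(x)$, $A_x=\Phi^-_\tau(x)-\Phi^+_\tau(x)$ and $M_x=M_\tau(x)$. Let $[M]_x$ be the sum of the squared increments of $M(x)$ up to $\tau$. Then
$$\Phi_{x+1}=\Phi_x+A_x+M_{x+1}.\tag{9}$$

Define
$$F(\ell)=\tfrac12\int_0^\ell w^2,\qquad Q(\ell)=\int_0^\ell w^4,\qquad S(\ell)=\int_0^\ell F'/\sqrt Q,$$
and put $\ell_x=F^{-1}(\Phi_x)$ and $u_x=S(\ell_x)$. As $\ell\to\infty$,
$$F\sim\frac{w^2}{4\beta},\qquad Q\sim\frac{w^4}{4\beta},\qquad S'\sim\sqrt\beta,\qquad\ell\sim c_0S(\ell)^{2/(1+\kappa)}.\tag{10}$$
The $i$-th derivative of each of $F,F',Q$ is $O(\beta^i)$ times that function.

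In the coordinates $\Phi=F(\ell)$ and $u=S(\ell)$, we have $\partial_u=\sqrt Q\,\partial_\Phi$ and $dQ/d\Phi=4F'$. This gives the exact identity
$$\mathcal L:=F'\partial_\Phi+\tfrac12Q\,\partial_\Phi^2=\tfrac12\partial_u^2.\tag{11}$$

**Lemma C.1.** *Let $x$ be $h$-interior. W.o.p., if one of $L_\tau(x),L_\tau(x+1),\ell_x,\ell_{x+1}$ is of order $h$, then all four agree up to $O(G)$, and*
$$A_x=(1+O(\rho))F'(\ell_x),\quad[M]_{x+1}=(1+O(\rho))Q(\ell_x),\quad|M_{x+1}|\le C\rho\Phi_x.$$
*No two of the four lie on opposite sides of $[h/2,2h]$.*

*Proof.* By Lemma A.3, a departure at a level $k$ of order $h$ has weight $(1+O(\rho))w(k)^2$. In sums up to level $k$, the levels below $k/2$ contribute a fraction $O(e^{-ch^\kappa})$.

After $k$ departures from $x$, we thus have $\Phi^+(x)+\Phi^-(x-1)=(2+O(\rho))F(k)$, and the squared increments sum to $(1+O(\rho))Q(k)$. Azuma's inequality, applied to the increments that obey these bounds, gives
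$$|M(x)|\le C\Lambda\sqrt{Q(k)}\le C\rho F(k).$$
Hence $\Phi^+(x)=(1+O(\rho))F(k)$. The same holds at $x+1$. Since $(\log F)'\asymp\beta$ and all counts increase with time, the comparisons of levels follow.

For $A_x$, pair each left crossing with the preceding right crossing. Between the two, only the occupation of $x+1$ changes in $r(x)$. So
$$A_x=\mathbf 1\{Z_0>x\}+\sum_{k=1}^{L_\tau(x+1)}w(l_k)\big(w(k)-w(k-1)\big),$$
where $l_k$ is the occupation of $x$ at the $k$-th visit to $x+1$. At levels of order $h$, $w(l_k)=(1+O(\rho))\frac12(w(k)+w(k-1))$, and the sum telescopes. ∎

Suppose $|\Phi^ig^{(i)}(\Phi)|\le\Omega$ for $i=1,2,3$ on $[\Phi_x/2,2\Phi_x]$. On the event of the lemma, Taylor's formula and (9) give
$$g(\Phi_{x+1})-g(\Phi_x)=g'M_{x+1}+\tfrac12g''\big(M_{x+1}^2-[M]_{x+1}\big)+\mathcal Lg+O(\Omega\rho^3),\tag{12}$$
with derivatives evaluated at $\Phi_x$. The difficulty is that $\Phi_x$ depends on the cells that drive $M_{x+1}$.

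Say that a bounded martingale $W$ with $W_0=0$ is *carried by* a set $\mathcal C$ of cells if its increments are predictable multiples of $\mathbf 1\{\text{right}\}-p_t$ and vanish outside $\mathcal C$. We use two properties.

- $W$ remains a martingale given all uniforms outside $\mathcal C$. So $W_\tau$ has conditional mean zero.
- A product of martingales carried by disjoint sets is carried by their union, since the factors never jump together.

Put $j_0=\lceil2/\delta\rceil$ and $J=2j_0+3$.

**Lemma C.2.** *Let $x_0$ be $h$-interior. Set $\phi_x=\Phi_x/F(h)$ and*
$$\mathcal C_x=\{(y,k):x<y\le x_0+1,\ k\ge h/2\}.$$
*Let $|\Psi|\le1$ be a function of the uniforms outside $\mathcal C_{x_0-j_0R}$. Let $|W|\le1$ be carried by $\mathcal C_{x_0}$. Let $g$ be supported in $[\frac12,2]$ with $\|g\|_{C^J}\le1$. Then, up to a negligible error,*
$$|\mathbb E[\Psi g(\phi_{x_0})W_\tau]|\le\beta P,\qquad P:=\mathbb P(\tfrac14\le\phi_{x_0}\le4).$$

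*Proof.* We omit negligible errors. By (4) and Lemma C.1, if $\phi_y\in[\frac12,2]$ for one $y$ within $j_0R$ of $x_0$, then w.o.p. $\phi_y\in[\frac14,4]$ for all such $y$.

Define $\hat M(y)$ from $M(y)/F(h)$ by keeping only the cells with two properties: the level lies in $[h/2,h+C/\beta]$, and the neighboring occupations are within $G$ of the level. Stop it when its absolute value exceeds $\rho$. Its squared increments sum to $O(\beta)$, so w.o.p. it is never stopped. Both $\hat M(y)$ and $\hat M(y)^2-[\hat M(y)]$ are carried by cells of column $y$, and both are $O(\rho)$. When $\phi_{y-1}\in[\frac14,4]$, they can replace the corresponding terms of (12).

Let $\Delta_i$ be the supremum of $|\mathbb E[\Psi g(\phi_x)W_\tau]|$ over

- sites $x\in[x_0-iR,x_0]$,
- martingales $|W|\le1$ carried by $\mathcal C_x$, and
- functions $g$ supported in $[\frac12,2]$ with $\|g\|_{C^{J-2i}}\le1$.

Clearly $\Delta_{j_0}\le P$. For $i<j_0$, write $g(\phi_x)$ as $g(\phi_{x-R})$ plus $R$ increments.

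The first term contributes nothing. By Lemma B.1, it is w.o.p. unchanged when $\mathcal C_x$ is resampled. Its resampled version and $\Psi$ do not depend on the original uniforms in $\mathcal C_x$, and $W_\tau$ has conditional mean zero.

Expand the increment from $y$ to $y+1$ by (12). Its first two terms, multiplied by $W$, give martingales of size $O(\rho)$ carried by $\mathcal C_y$, with coefficients $g'(\phi_y)$ and $g''(\phi_y)$. In the third term, $\|\mathcal Lg\|_{C^{J-2i-2}}\le C\beta$ as a function of $\phi$. Therefore
$$\Delta_i\le CR\rho\,\Delta_{i+1}+CR\rho^3P.$$
By (4), $CR\rho\le h^{-\delta/2}$ and $R\rho^3\le\beta h^{-\delta/2}$. After $j_0$ iterations, $\Delta_0\le(h^{-1}+C\beta h^{-\delta/2})P\le\beta P$. ∎

Put $\eta=\min(\kappa,\delta)/2$. For smooth $f$, define
$$f^*(u)=\max_{1\le i\le J+2}\ \sup_{|u'-u|\le u^{1-\eta}}u^i|f^{(i)}(u')|.$$

**Proposition C.3.** *Let $f'$ be supported in $[S(h),S(h')]$, where $h'\le h^C$, and let $x$ be $h'$-interior. Let $|\Psi|\le1$ not depend on the uniforms $\xi(y,k)$ with $x-ch'^{1/3}<y\le x+1$ and $k\ge h/4$. Then, up to a negligible multiple of $\sup f^*$,*
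$$\big|\mathbb E\big[\Psi\big(f(u_{x+1})-f(u_x)-\tfrac12f''(u_x)\big)\big]\big|\le\mathbb E\big[u_x^{-2-\eta}f^*(u_x)\big].$$

*Proof.* Apply (12) to $g=f\circ S\circ F^{-1}$. By (11), $\mathcal Lg=f''/2$.

At level $\ell$, we have $(\Phi\partial_\Phi)^iu=O(\beta^{-1/2})=O(u\ell^{-\kappa})$ for $i\ge1$. Hence $\Phi^ig^{(i)}=O(\ell^{-\kappa}f^*(u))$ for $1\le i\le J+2$. This remains true when $\Phi$ is multiplied by a bounded factor. The remainder in (12) is thus $O(\ell^{-\kappa}\rho^3f^*(u))$.

Split $g'$ and $g''$ by a smooth partition of unity on the intervals $[2^{i-1},2^{i+1}]$ of $\Phi$. For each piece, apply Lemma C.2 at scale $F^{-1}(2^i)$, with the two truncated martingales of column $x+1$. The events defining $P$ have bounded overlap. So the martingale terms contribute at most $C\mathbb E[\ell_x^{-\kappa}\rho\beta f^*(u_x)]$, with $\rho$ and $\beta$ taken at scale $\ell_x$.

Finally, $\rho\beta\le\rho^3$ and $\ell^{-\kappa}\rho^3\asymp u^{-2}\ell^{6\varepsilon-\delta}=o(u^{-2-\eta})$. ∎

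## D. Leaving low occupation levels

Proposition C.3 says nothing at bounded levels. We must exclude that the profile stays there.

We use the following *restriction* of a boxed walk. Let $a<a'<b'<\min(Z_0,b-d)$. Condition on the path up to $\tau_{b'}$ and on all uniforms in columns from $b'$ rightward. Departures from $b'$ are then functions of the past trace to the left of $b'+1$.

Up to $\tau_{a'}$, this trace agrees with a boxed walk on $[a',b']$ with slack $d'$, unless $|D(b',k)|>d'+k^\gamma$ for some $k$. Call that event a *violation*. From a violation onward, let the boundary rule of the new boxed walk move $D(b',\cdot)$ toward zero. By Lemma A.2, the unconditional probability of a violation is negligible in $d'$.

**Lemma D.1.** *There is $C_1$ with the following property. Let $\tau=\tau_a$, and let $I\subset(a,\min(Z_0,b-d))$ be an interval of length $n^{C_1}$. W.o.p. in $n$, some $x\in I$ has $u_x\ge\sqrt n$.*

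*Proof.* **Step 1: a polynomial chance from a large constant level.** Consider a boxed walk with $b-d\ge a+2n$, stopped at the $m$-th visit to $a$. Here $m$ is a large even constant.

Let $\chi(s)=\exp\big(-1/(1-(s-2)^2)\big)$ on $(1,3)$, and $\chi=0$ elsewhere. Put
$$y_0=\lfloor S(m)^2/4\rfloor,\qquad x(y)=a+\lceil m^{1/3}\rceil+y-y_0,\qquad v_y=\mathbb E\chi\big(u_{x(y)}/\sqrt y\big).$$
By (6) and $\gamma+\frac13<1$, we have $L_\tau(x(y_0))=(1+o(1))m$ w.o.p. in $m$. So $v_{y_0}\ge\chi(2)/2$.

Direct differentiation gives $\chi''(s)-s\chi'(s)\ge-C\chi(s)$. Also, for each fixed $i$ and $|s'-s|\le Cy^{-\eta/2}$,
$$|\chi^{(i)}(s')|\le y^{\eta/4}\chi(s)+\text{negligible}.$$
To see this, separate the points within a small negative power of $y$ of an endpoint, where all derivatives are negligible.

Proposition C.3 now yields, for $y_0\le y<n$,
$$v_{y+1}\ge(1-C/y)v_y-\text{negligible},$$
with constants independent of $m$. For a larger constant $C'$, the sequence $y^{C'}v_y$ is nondecreasing up to summable errors. Fix $m$ so large that it stays above $1$. Then
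$$\mathbb P\Big(\max_{a<x\le a+n}u_x\ge\sqrt n\Big)\ge n^{-C'}.\tag{13}$$

We may add the condition $L_\tau(a+1)\le\log^2n$ at negligible cost. Indeed, at most $m$ departures from $a+1$ go left before $\tau$. After $m$ right departures, $L(a+2)\ge L(a)$, so each further departure goes left with probability at least $\frac12$.

**Step 2: reaching the constant level.** Restrict the given walk to a window with $b'=a'+3n$ and $d'=n$. Force the departures from the $m/2$ sites $a'-m/2+1,\dots,a'$ to alternate, beginning with a right step.

By induction, the $j$-th of these sites is visited exactly $2j$ times before the walk hits $a'-m/2$. Up to the $m$-th visit to $a'$, the forced walk therefore has the trace studied in Step 1, and it makes at most $m^2$ forced steps.

On the event of Step 1, each forced step has probability at least $1/(2w(\log^2n))=n^{-o(1)}$ under the true rule. So, given the past, the following has probability at least $n^{-C'-1}$: before $\tau_{a'-m/2}$, either a violation occurs or $S\circ F^{-1}(\Phi^+_t(x))$ reaches $\sqrt n$ at a site of the window.

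**Step 3: repeated attempts.** Use $n^{C'+2}$ disjoint windows in the order in which the walk meets them. W.o.p. one attempt succeeds and none has a violation. Since $\Phi^+_t(x)$ increases with $t$, the conclusion holds at $\tau_a$. ∎

**Lemma D.2.** *Let $\tau=\tau_a$, $Z_0\ge a+N$ and $b-d\ge a+(1+c)N$. For fixed $r\in(0,\frac12)$,*
$$\mathbb E\,\#\{x\in[a,a+N]:u_x\le r\sqrt N\}\le(C\sqrt r+o(1))N.$$

*Proof.* Let $n$ be a small positive power of $N$ with $n^{C_1+1}\le N^{1/8}$, and put $U=\sqrt n$. Take $f(u)=u^{3/2}e^{-U/u}$, cut off smoothly on $[\sqrt U,2\sqrt U]$ and on $[\sqrt N,2\sqrt N]$.

- For $u\le U/\log^2N$, both $f''$ and $f^*$ are negligible.
- For $U/\log^2N\le u\le\sqrt N/2$, we have $f''\ge\frac34f/u^2$ and $f^*\le(\log N)^Cf$.
- For larger $u$, both $|f''|$ and $u^{-2}f^*$ are $O(N^{-1/4})$.

Sum Proposition C.3 over $a+N^{1/3}\le x\le a+N$. Since $f=O(N^{3/4})$,
$$\sum_x\mathbb E\big[u_x^{-1/2};\ U\le u_x\le\sqrt N/2\big]\le CN^{3/4}.$$
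On average, at most $C\sqrt rN$ of these sites have $u_x\in[U,r\sqrt N]$, and at most $C\sqrt UN^{3/4}$ have $u_x\in[U,2U]$.

Partition the interval into blocks of length $n^{C_1}$. By Lemmas D.1 and C.1, w.o.p. every full block containing a value below $U$ also contains one in $[U,2U]$. The expected number of sites below $U$ is therefore $o(N)$. ∎

## E. Proof of Theorem 3.1

Fix $s_1\ge1$. Consider any sequence of boxed walks with $\tau=\tau_a$, $Z_0\ge a+N$ and $b-d\ge a+(s_1+c)N$. Put
$$H=N^{1/(1+\kappa)},\qquad n=\lceil H^{1/3}\rceil,\qquad X_N(s)=u_{a+\lfloor Ns\rfloor}/\sqrt N.$$
Let $\mathcal G_x$ be generated by all uniforms except the $\xi(y,k)$ with $x<y\le a+s_1N$ and $k\ge H^{2/3}$.

**Proposition E.1.** *The $X_N$ are tight as $[0,\infty]$-valued processes on $[0,s_1]$. Every limit is continuous and has the law of $|B|$ up to its first zero after time $1$. If $s_1=1$, then $X_N$ is asymptotically independent of any uniformly bounded sequence of $\mathcal G_{a+n}$-measurable variables.*

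*Proof.* Let $f$ be smooth and constant near $0$ and near $\infty$. Set
$$f_x=f(u_x/\sqrt N),\qquad Y_x=f_x-\frac1{2N}\sum_{a\le y<x}f''(u_y/\sqrt N).$$
We have three facts.

- By (6), the first $2n$ sites have occupation $o(H)$ w.o.p., so $f_x=f(0)$ there.
- By Lemma C.1, $Y$ changes w.o.p. by $O(n\Lambda/\sqrt N)=o(1)$ over any $2n$ sites.
- By Lemma B.1, each $f_x$ is within negligible $L^1$ distance of a $\mathcal G_{x+n}$-measurable variable. The same holds for $f''$.

Hence $\tilde Y_x=\mathbb E[Y_{x+n}\mid\mathcal G_x]$ satisfies $\mathbb E\sup_x|\tilde Y_x-Y_x|\to0$, for $a+n\le x<a+s_1N-n-1$. By Proposition C.3,
$$\mathbb E\big|\mathbb E[\tilde Y_{x+1}-\tilde Y_x\mid\mathcal G_x]\big|\le CN^{-1-\eta/2}.$$
So $Y$ is a $\mathcal G$-martingale plus an error whose supremum tends to zero in $L^1$.

Apply this to $f$ and $f^2$, and use $(f_z-f_x)^2=f_z^2-f_x^2-2f_x(f_z-f_x)$. This verifies Aldous's criterion for the adapted approximation $\mathbb E[f_x\mid\mathcal G_x]$. Tightness follows, and limits are continuous because the jumps vanish. For every limit $X$, (2) is a martingale for these $f$.

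By Lemma D.2, $X$ spends no time at $0$ during $[0,1]$. Any smooth $f$ that is constant near $\infty$ and has $f'(0)=0$ is a uniform limit of our test functions, with second derivatives converging boundedly on $(0,\infty)$. So (2) is a martingale for all such $f$, up to the first zero after time $1$. This identifies the law.

The martingale property also holds when the limit of a $\mathcal G_{a+n}$-measurable variable is added to the initial σ-field. Uniqueness then gives the independence. ∎

By Lemma C.1 and (10), on bounded ranges of $X_N$ we have w.o.p., uniformly in $s$,
$$H^{-1}L_\tau(a+\lfloor Ns\rfloor)=c_0X_N(s)^{2/(1+\kappa)}+o(1).\tag{14}$$

**Exit probabilities and recurrence.** Take $a=-N$, $b=\lfloor vN\rfloor$ and $Z_0=0$, with the mirror image of the alternating rule at $b$. This boxed walk agrees with (1) until $\tau_a\wedge\tau_b$. Proposition E.1 applies to the profile at $\tau_a$, and its mirror image applies to the profile at $\tau_b$.

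Take $s_1=1$ and fix a small $r>0$. By the mirror image of Lemma B.1, the rescaled profile at time $\tau_b$ and site $\lfloor rN\rfloor$ is asymptotically $\mathcal G_{a+n}$-measurable. It is therefore asymptotically independent of $X_N$. Letting $r\downarrow0$ gives
$$H^{-1}\big(L_{\tau_a}(0),L_{\tau_b}(0)\big)\Longrightarrow c_0\big(|B_1|^{2/(1+\kappa)},|B'_v|^{2/(1+\kappa)}\big).$$
A strict inequality between these occupations determines the order of the two hitting times. By (3), the original walk satisfies
$$\mathbb P(\tau_{-N}<\tau_{\lfloor vN\rfloor})\longrightarrow\mathbb P(\zeta<1+v).\tag{15}$$
Letting $v\to\infty$ gives $\mathbb P(\tau_{-N}<\infty)\to1$. These probabilities decrease with $N$, so all equal $1$. By symmetry the walk is unbounded in both directions, and hence it visits every site infinitely often.

**The whole profile.** Put $\zeta_N=1+N^{-1}\max_{t\le\tau_{-N}}Z_t$. By (15), $\zeta_N\Rightarrow\zeta$.

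Use the same box with $s_1=v>1$, and let $(X,\zeta')$ be a joint limit of $(X_N,\zeta_N\wedge v)$. The profile vanishes beyond $\zeta_N$. So $\zeta'\ge\zeta(X)\wedge v$, where $\zeta(X)$ is the first zero of $X$ after time $1$. Both sides have the law of $\zeta\wedge v$, and are therefore almost surely equal. Thus $X$ has the law of $|B_{\cdot\wedge\zeta}|$ on $[0,v]$. Apply (14) and let $v\to\infty$. ∎

## F. Proof of Theorem 3.2

**Part 1.** We have $\tau_{-N}+1=\sum_xL_{\tau_{-N}}(x)$ and $NH=N^{1/\nu}$. Theorem 3.1 gives
$$N^{-1/\nu}\tau_{-N}\Longrightarrow c_0\int_0^\zeta|B_s|^{2/(1+\kappa)}ds,$$
jointly with $\mathbf 1\{\tau_{-N}<\tau_N\}\Rightarrow\mathbf 1\{\zeta<2\}$. By symmetry, $T_N$ has the law of $\tau_{-N}$ conditioned on $\tau_{-N}<\tau_N$. This proves the claim.

**Part 2.** Put $N=\lceil t^\nu\rceil$, and realize the first $t$ steps in a sufficiently large box. Use the restriction of Appendix D on the windows $[-(4j+4)N,-(4j+1)N]$, for $j\ge0$, with slack $N$.

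Proposition E.1 holds for every sequence of boxed walks, and $c_0\int_0^1|B_s|^{2/(1+\kappa)}ds>2$ has positive probability. So there is $p_0>0$ with the following property for large $t$. Given the past, each window has probability at least $p_0$ of producing a violation or taking more than $t$ steps to cross. Therefore, for $4jN\le t$,
$$\mathbb P(\tau_{-4jN}\le t)\le(1-p_0)^j+\text{negligible}.$$
For larger $j$ the probability is zero. Symmetry gives the stated bound.

**Part 3.** The events $\{\max_{s\le t}|Z_s|\ge N\}$ and $\{T_N\le t\}$ coincide. Part 1 therefore gives $t^{-\nu}\max_{s\le t}|Z_s|\Rightarrow\Theta^{-\nu}$. Part 2 and $|Z_s|\le s$ bound all moments of these variables. So their second moments converge to the finite positive limit $\mathbb E\Theta^{-2\nu}$.

This also bounds the time average from above. For the lower bound, take $N=\lceil t^\nu\rceil$. By Theorem 3.1, with probability bounded away from zero, $\tau_{-N}\le t$ and the walk spends at least $ct$ steps in $[-N,-N/2]$ before $\tau_{-N}$. Hence $\sum_{s\le t}\mathbb EZ_s^2\ge ct^{1+2\nu}$. ∎
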